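# Cooperation risk and segregation: sharp spectral thresholds for equivalent players in large groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperation risk depends on the average strategies that it helps to determine. Players with identical positions in a game may therefore bear different risks. Here, we study when this happens in the Public Goods game with punishment, played by $N$ players on a transitive network of overlapping groups of large size $q$. Let $\lambda_2$ be the second eigenvalue of the co-membership matrix. If $\lambda_2\le\lambda<1/2$, the variance of the cooperation probabilities across players is exponentially small in $q$, for all payoffs and all degrees of rationality. It vanishes once $q\ge C(\lambda)\ln N$. If $\lambda_2\ge\lambda>2/3$, every such network segregates for suitable parameters. Both behaviors occur at every limiting value of $\lambda_2$ in $[1/2,2/3]$, so neither constant can be improved.

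## I. Introduction

A Nash equilibrium (NE) need not share the symmetries of its game. One community may cooperate while an identical community defects. Potential games describe imperfectly rational players by a Boltzmann distribution [1], and this description behaves differently. In a finite population the distribution is unique, so equivalent players cooperate with equal probabilities.

Nakamura, Contesini and Martinez [2] proposed a description with features of both. Their Hamiltonian combines total earnings with an individual term, the cooperation risk. In the Public Goods game with punishment (PGP), the risk of each player depends on the average strategies of the others. They replace these local averages by a global one and regard the step as exact for translation-invariant systems. For their single group this is correct. In general, however, the Hamiltonian depends on its own averages, and symmetry may break even in a finite population. Must equivalent players bear equal risks?

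Earlier studies treat the two ingredients separately. Self-consistent expectations with independent choices appear in Refs. [3], and the influence of network geometry on coordination in Refs. [4]. Boltzmann distributions with prescribed fields have been analyzed on two-community networks [5] and on well-connected graphs of large degree [6,7]. To our knowledge, the question has not been raised for cooperation risk, which combines correlated choices with self-consistent fields.

Here, we answer it for transitive networks of large groups. The paper is organized as follows. Section II extends the risk to overlapping groups and introduces the second eigenvalue $\lambda_2$ of the network. Section III shows that segregation is exponentially weak below $\lambda_2=1/2$, and absent if the groups also exceed a logarithmic size. Section IV shows that above $2/3$ it always occurs for some parameters. Section V constructs networks of both kinds throughout the interval in between.

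## II. Cooperation risk in overlapping groups

A network is a list of groups of $q\ge2$ players in which each of the $N$ players appears $r$ times. All our networks are *transitive*: the permutations preserving the list can take any player to any other. The co-membership matrix is

$$P_{k\ell}=\frac{\#\{\text{groups containing }k\text{ and }\ell\}}{rq}.$$

It is symmetric, stochastic and positive semidefinite, with $P_{kk}=1/q$. Let $P_0=P-I/q$, and let $\lambda_2$ be the largest eigenvalue of $P$ on vectors with zero sum.

For vectors, $u\cdot v$ and $|u|$ are the Euclidean product and norm. We also write $\bar u$ for the mean of the entries, $u^\perp=u-\bar u$, $(u,v)=u\cdot v/N$ and $\|u\|^2=(u,u)$. Numbers are identified with constant vectors.

Player $k$ either cooperates ($n_k=1$) or defects ($n_k=0$) in all her groups. The cost is $c>0$, the benefit is $b>0$, and punishment removes a fraction $0<\gamma\le1$ of a defector's share. Her earnings per group are

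$$\varepsilon_k=-c\,n_k+b\,(1-\gamma+\gamma n_k)(Pn)_k .$$

As in Ref. [2], her risk is $\mu_k=-\partial\langle\varepsilon_k\rangle/\partial\langle n_k\rangle$, with the derivative evaluated for independent strategies. The risk and the Hamiltonian read

$$\mu_k=c-\frac bq-\gamma b\,(P_0\langle n\rangle)_k,\qquad H=-\sum_k\varepsilon_k+\sum_k\mu_kn_k. \tag{1}$$

The case $q=N$ is the PGP Hamiltonian of Ref. [2]. An *equilibrium* is a vector $\langle n\rangle$ that is reproduced by the weights $e^{-\beta H}$, where $\beta>0$ measures rationality.

Set $\sigma=2n-1$ and $m=\langle\sigma\rangle$, and define

$$K=\frac{\beta\gamma b}2,\qquad h=\frac{b+b/q-2c}{\gamma b}+\frac12\Big(1-\frac1q\Big).$$

For a field $g\in\mathbb R^N$, let $M(g)$ be the average of $\sigma$ under the weights in

$$Z(g)=\sum_{\sigma\in\{\pm1\}^N}\exp K\Big(\tfrac12\,\sigma\cdot P\sigma+g\cdot\sigma\Big).$$

Substitution in Eq. (1) shows that the equilibria are the solutions of

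$$m=M(g),\qquad g=h+\tfrac12P_0m. \tag{2}$$

They exist by Brouwer's theorem. For every $\gamma$, the range $|h|<\frac12(1-1/q)$ corresponds to costs in the social dilemma $b/q<c<b$.

By transitivity, the risks are all equal if and only if $m$ is constant. We define the *segregation* of the network as the supremum of the variance of the cooperation probabilities,

$$D=\sup\|\langle n\rangle^\perp\|^2=\tfrac14\sup\|m^\perp\|^2,$$

taken over all parameters and all equilibria. Thus $D=0$ means that equivalent players always bear equal risks. The largest possible value, $D=1/4$, corresponds to an even split into cooperators and defectors.

We need two estimates. The first starts from the Hubbard–Stratonovich identity

$$Z(g)=2^N\,\mathbb E\exp\Big[K\sum_kf(g_k+\xi_k)\Big],\qquad f(x)=\frac{\ln\cosh Kx}K, \tag{3}$$

where $\xi$ is a centered Gaussian vector with covariance $P/K$. It uses two standard facts about a density $e^{-V}$ whose Hessian satisfies $V''\ge\rho>0$ [8]. Every function $X$ has $\operatorname{Var}X\le\rho^{-1}\mathbb E|\nabla X|^2$. If $X$ is $L$-Lipschitz, then also $\Pr(|X-\mathbb EX|>\delta)\le2e^{-\rho\delta^2/2L^2}$.

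Let $F$ have a Lipschitz derivative, with $0\le F''\le\kappa$. Let $\zeta$ be centered Gaussian with covariance $R/K$, where $0\le R\le\lambda$ and $\kappa\lambda<1$. Consider

$$W(v)=\frac1K\ln\mathbb E\exp\Big[K\sum_kF(v_k+\zeta_k)\Big].$$

Write $\zeta=R^{1/2}\omega$, and weight the law of $\omega$ by this exponential. The facts above then apply with $\rho=K(1-\kappa\lambda)$. The second derivative of $W$ along a unit vector $e$ is $\mathbb E\sum_k e_k^2F''+K\operatorname{Var}\sum_k e_kF'$, computed under the weighted law. Hence

$$0\le W''\le\kappa+\frac{\lambda\kappa^2}{1-\kappa\lambda}=\frac{\kappa}{1-\kappa\lambda}. \tag{4}$$

With $F=f$ and $R=P$, Eq. (4) shows that $M$ is $K/(1-K)$-Lipschitz for $K<1$. For $K<2/3$, the map $m\mapsto M(h+P_0m/2)$ is therefore a contraction. Its unique fixed point is constant, so only $K\ge2/3$ contributes to $D$.

The second estimate is a version of Eldan's decomposition, in its Gaussian-channel form [9]. Let $s(x)$ be the entropy of a spin with mean $x$, and put

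$$\Phi_g(y)=\tfrac12(y,Py)+(g,y)+K^{-1}\,\overline{s(y)},\qquad y\in[-1,1]^N.$$

For $K\ge2/3$ and any $g$, there is a random vector $y$ with $\mathbb Ey=M(g)$ such that

$$\max\Phi_g\le\frac{\ln Z(g)}{KN}\le\mathbb E\,\Phi_g(y)+q^{-1/2}. \tag{5}$$

The first inequality is the Gibbs variational principle applied to product distributions. For the second, observe $Y=\sqrt K P^{1/2}\sigma+\omega$, where $\omega$ is standard Gaussian noise. The quadratic terms cancel in the conditional law of $\sigma$, so the spins are independent given $Y$. Let $y=\mathbb E[\sigma|Y]$. Then $\mathbb E(\sigma,P\sigma)\le\mathbb E(y,Py)+1/q$.

The entropy of $\sigma$ is $N\,\mathbb E\,\overline{s(y)}$ plus the mutual information of $\sigma$ and $Y$. If $\Gamma$ is the covariance of $\sigma$, this information is at most

$$\tfrac12\ln\det\big(I+KP^{1/2}\Gamma P^{1/2}\big)\le\tfrac12\sqrt{K\operatorname{Tr}P\operatorname{Tr}\Gamma}\le\tfrac N2\sqrt{K/q}.$$

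Here we used $\ln(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality for the trace norm. The total error is at most $1/(2q)+1/(2\sqrt{Kq})\le q^{-1/2}$, which proves Eq. (5).

Averaging $\Phi_g$ over the $N$ constant vectors with values $y_k$ gives

$$\max\Phi_g-\Phi_g(y)\ge\tfrac12(y,(I-P)y)-(g^\perp,y).$$

The right side is convex in $y$. Taking expectations and using Eqs. (2) and (5), we find that every equilibrium satisfies

$$\|m^\perp\|^2\le2\,(m^\perp,Pm^\perp)+2q^{-1/2}. \tag{6}$$

This already singles out $\lambda_2=1/2$. Exact equality of the risks requires a finer argument.

## III. Equal risks in well-connected networks

Fix $0<\lambda<1/2$ and suppose $\lambda_2\le\lambda$. In this section, $a$ and $C$ denote positive constants that depend only on $\lambda$, and $q$ is large in terms of $\lambda$.

For a uniform field $t$ and a vector $v$ with zero sum, let $\psi(v)=\ln[Z(t+v)/Z(t)]$. Set $\kappa=2/(1+2\lambda)$, so that $1<\kappa<2$ and $\kappa/(1-\kappa\lambda)=2$. We first show that

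$$\psi(v)\le K|v|^2+\eta,\qquad \eta=\begin{cases}0,&K\le\kappa,\\ CKNe^{-aKq},&K>\kappa.\end{cases} \tag{7}$$

This bound plays the role that Gaussian domination plays on reflection-positive lattices [10]. As in Ref. [7], we treat the uniform mode separately from the others.

We begin by replacing $f$ with a majorant $F$ of smaller curvature. If $K\le\kappa$, take $F=f$. Otherwise, let $x_0$ be the positive root of $\tanh Kx=\kappa x$, and take

$$F(x)=\begin{cases}f(x_0)+\frac\kappa2(x^2-x_0^2),&|x|<x_0,\\ f(x),&|x|\ge x_0.\end{cases}$$

Concavity of $\tanh$ on $[0,\infty)$ gives $0\le F''\le\kappa$ and $0\le F-f\le1$. Let $\tilde Z\ge Z$ be Eq. (3) with $F$ in place of $f$.

Write $t+\xi=\alpha+\zeta$. The scalar $\alpha$ is Gaussian with mean $t$ and variance $1/(KN)$. The vector $\zeta$ is independent of $\alpha$, has zero sum, and has covariance $R/K$, where $R_{k\ell}=P_{k\ell}-1/N$. Thus $0\le R\le\lambda$, and Eq. (4) gives $W''\le2$.

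By transitivity, the gradient of $W$ at a constant vector is constant. Hence $W(\alpha+v)\le W(\alpha)+|v|^2$. Integration over $\alpha$ yields

$$Z(t+v)\le\tilde Z(t+v)\le e^{K|v|^2}\tilde Z(t).$$

This proves Eq. (7) for $K\le\kappa$. For $K>\kappa$, Jensen's inequality gives

$$\ln\frac{\tilde Z(t)}{Z(t)}\le KN\Pr\big(|\alpha+\zeta_k|<x_0\big), \tag{8}$$

where the probability refers to the weights in $\tilde Z(t)$ and does not depend on $k$.

Under these weights and given $\alpha$, all the $\zeta_k$ have the same mean, which must be zero. Since $R_{kk}\le1/q$ and $1-\kappa\lambda>1/2$, the facts quoted in Sec. II give

$$\mathbb E[\zeta_k^2\,|\,\alpha]\le\frac2{Kq},\qquad \Pr\big(|\zeta_k|>\delta\,\big|\,\alpha\big)\le2e^{-\delta^2Kq/4}. \tag{9}$$

It remains to keep $\alpha$ away from $[-x_0,x_0]$. Let $\kappa_1=(1+\kappa)/2$, and let $x_1<1$ be the positive root of $\tanh Kx=\kappa_1x$. The difference $x_1-x_0$ is positive and continuous for $K\ge\kappa$, with $x_0=0$ at $K=\kappa$. It tends to $1/\kappa_1-1/\kappa$ as $K\to\infty$. Therefore $x_1-x_0\ge3\delta$ for some $\delta=\delta(\lambda)>0$.

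The density of $|\alpha|$ at $x$ is proportional to $\cosh(KNtx)\,e^{KNV(x)}$, where $V(x)=W(x)/N-x^2/2$. The first factor is nondecreasing. On $[0,x_1]$ we have $F'(x)\ge\kappa_1x$, so Eq. (9) implies

$$V'(x)=\mathbb E\big[F'(x+\zeta_k)\,\big|\,\alpha=x\big]-x\ge(\kappa_1-1)x-2q^{-1/2}.$$

Every value of $V$ on $[x_0+2\delta,x_0+3\delta]$ thus exceeds every value on $[0,x_0+\delta]$ by at least $(\kappa_1-1)\delta^2/2-2q^{-1/2}\ge a$. It follows that

$$\Pr(|\alpha|\le x_0+\delta)\le\delta^{-1}e^{-aKN}.$$

Together with Eqs. (8) and (9) and $N\ge q$, this proves Eq. (7).

Now consider an equilibrium, and set $t=\bar g$, $u=g^\perp=P_0m^\perp/2$ and $v=m^\perp/2$. The function $\psi$ is convex. It is nonnegative on vectors with zero sum, because $M(t)$ is constant. Its gradient at $u$ is $Km$, and therefore

$$\psi(v)\ge\psi(u)+Km\cdot(v-u)\ge2(1-\lambda)K|v|^2. \tag{10}$$

Comparison with Eq. (7) gives $(1-2\lambda)K|v|^2\le\eta$. Since $|v|^2/N$ is the variance of the cooperation probabilities, $D\le Ce^{-aq}$.

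Finally, we remove the error when $q/\ln N$ is large. Suppose $v\ne0$, and let $\phi(\theta)=\psi(\theta v/|v|)$. This is the cumulant generating function of a centered variable bounded by $K\sqrt N$, so $|\phi'''|\le2K\sqrt N\,\phi''$.

Fix $\epsilon>0$ with $e^\epsilon<2(1-\lambda)$, and put $\theta_0=\epsilon/(2K\sqrt N)$. On $[0,\theta_0]$, the function $\phi''$ varies by at most a factor $e^\epsilon$. Hence $\phi(\theta)/\theta^2\le e^\epsilon\phi(\theta_0)/\theta_0^2$ on that interval. For $\theta\ge\theta_0$, Eq. (7) gives $\phi(\theta)/\theta^2\le K+\eta/\theta_0^2$. Whatever the size of $v$, Eq. (10) then requires

$$2(1-\lambda)\le e^\epsilon\big(1+4KN\eta/\epsilon^2\big).$$

However, either $\eta=0$, or $K>1$ and $KN\eta=CK^2N^2e^{-aKq}$. The latter is arbitrarily small, uniformly in $K$, when $q/\ln N$ is large. This contradiction forces $v=0$. Enlarging $C$ to cover small $q$, we obtain the first result.

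**Theorem 1.** *For each $0<\lambda<1/2$ there are $a,C>0$ such that every transitive network with $\lambda_2\le\lambda$ has $D\le Ce^{-aq}$. If also $q\ge C\ln N$, then $D=0$: all players bear the same risk in every equilibrium, for all $\beta,b,c,\gamma$.*

For instance, place the players on $\mathbb Z_q^2$ and take as groups the rows, the columns and the translates of the diagonal. Then $\lambda_2=1/3$ and $N=q^2$, so the reduction to a global average made in Ref. [2] is exact for large $q$.

## IV. Unequal risks in weakly connected networks

Suppose now that $\lambda_2=2/3+\epsilon$ with $\epsilon>0$, and set $K=1$. For a distribution $\nu$ of strategies, with mean spin $m$ and entropy $S(\nu)$, define

$$\mathcal F(\nu)=\frac{S(\nu)}N+\frac12\,\mathbb E_\nu(\sigma,P\sigma)+\frac14(m,P_0m)-\ln2 .$$

Let $\nu^*$, with mean $m^*$, maximize $\mathcal F$ subject to $\bar m=0$. It has full support, since otherwise mixing it with the uniform distribution would raise the entropy at an infinite rate. The Lagrange conditions then say that $\nu^*$ is the Boltzmann distribution in the field $h+P_0m^*/2$, where $h$ is the multiplier of the constraint. Thus $m^*$ is an equilibrium for this $h$. We must show that it is far from zero.

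Put

$$\Psi(m)=\tfrac34(m,Pm)+\overline{s(m)}-\ln2,\qquad \delta=\frac12-\frac1{3\lambda_2}\in\Big[\frac\epsilon2,\frac16\Big].$$

The product distribution with mean $m$ has $\mathcal F\ge\Psi(m)-1/(4q)$. At $K=1$ the function $\Phi_g$ is concave, because $s''\le-1$. Equation (5) therefore gives $\mathcal F(\nu^*)\le\Psi(m^*)+q^{-1/2}$. Moreover, $s(x)\le\ln2-x^2/2$ implies $\Psi(m^*)\le\frac32\delta\|m^*\|^2$. For every $m$ with $\bar m=0$, we conclude that

$$\tfrac32\,\delta\,\|m^*\|^2\ge\Psi(m)-\tfrac54q^{-1/2}. \tag{11}$$

Transitivity supplies a good trial vector. Choose $\varphi$ uniformly on the sphere $\|\varphi\|=1$ in the space of zero-sum eigenvectors for $\lambda_2$, and let $d$ be the dimension of that space. By symmetry, each coordinate has second moment $1$. Its fourth moment is then $3d/(d+2)$. We can therefore fix such a $\varphi$ with $\overline{\varphi^4}\le3$, and hence $\overline{|\varphi|^3}\le\sqrt3$.

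Take $\theta=\sqrt{\delta/2}$ and $m=\tanh(\theta\varphi+\tau)$, with the number $\tau$ chosen so that $\bar m=0$. Since $\tanh$ is 1-Lipschitz, $|\tanh\tau|\le\theta$. As $\theta^2\le1/12$, this gives $|\tau|\le1.1\,\theta$.

Positivity of $P$ on the vector $m-2\theta\varphi/(3\lambda_2)$ yields

$$\tfrac34(m,Pm)\ge\theta(m,\varphi)-\frac{\theta^2}{3\lambda_2}.$$

We combine this with the identity $s(\tanh x)+x\tanh x=\ln(2\cosh x)$ and the convexity of $\ln\cosh$:

$$\Psi(m)+\frac{\theta^2}{3\lambda_2}\ge\overline{\ln\cosh(\theta\varphi+\tau)}\ge\overline{\ln\cosh\theta\varphi}+\tau\,\overline{\tanh\theta\varphi}\ge\frac{\theta^2}2-\theta^4 .$$

The last step uses $\ln\cosh x\ge x^2/2-x^4/12$ and $|\tanh x-x|\le|x|^3/3$. Thus $\Psi(m)\ge\delta^2/4$. If $q\ge1600\,\epsilon^{-4}$, Eq. (11) gives $\|m^*\|^2\ge\delta/12\ge\epsilon/24$.

In particular, $m^*$ has entries of both signs. By Griffiths' inequality, a ferromagnet in nonnegative fields has nonnegative magnetizations [11]. The field $h+P_0m^*/2$ must therefore take both signs as well. This forces $|h|<\frac12(1-1/q)$, so the cost lies within the social dilemma.

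**Theorem 2.** *Let a transitive network have $\lambda_2=2/3+\epsilon$, with $\epsilon>0$ and $q\ge1600\,\epsilon^{-4}$. Whenever $\beta\gamma b=2$, some cost $c\in(b/q,b)$ admits an equilibrium whose cooperation probabilities have mean $1/2$ and variance at least $\epsilon/96$.*

The theorem covers periodic lattices whose groups are the translates of a fixed, sufficiently large box, since $\lambda_2\to1$ as the lattice grows. Translation invariance alone thus does not make the risks equal.

## V. Cooperation risk between the thresholds

We now show that $\lambda_2$ cannot decide the question between $1/2$ and $2/3$. Both families of examples come from one construction.

Let $B$ be a symmetric stochastic matrix on a finite set of classes, invariant under a transitive group of permutations. Round its off-diagonal entries down to multiples of $1/q$, and move the remainder to the diagonal. Call the result $B'$. Give each class $q$ players. For each class $j$, list every group that contains exactly $qB'_{ij}$ players of each class $i$. This network is transitive.

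Let $A$ denote averaging within classes. The number $(u,Pu)$ is the mean square of the average of $u$ over a random group. Conditioning on $j$ splits it into $\|B'Au\|^2$ and a sampling variance. Sampling without replacement has no larger variance than sampling with replacement, so

$$P=B'^2A+P',\qquad 0\le P'\le(I-A)/q. \tag{12}$$

In particular, $P-B^2A\to0$ in operator norm as $q\to\infty$.

*Networks that segregate.* Fix $1/2<\lambda<1$. Take two classes, and let $B$ have eigenvalues $1$ and $\sqrt\lambda$. For large $q$, the class label $\chi\in\{\pm1\}^N$ is an eigenvector with eigenvalue $\lambda_2$, and $\lambda_2\to\lambda$.

Set $h=0$ and $g=P_0\chi/2$. For a configuration $\sigma$, put $x=\bar\sigma$ and $x'=(\chi,\sigma)$, so that $|x|+|x'|\le1$. By Eq. (12), the exponent of its Boltzmann weight is at most $KN/2$ times

$$x^2+\lambda_2x'^2+\frac{1-x^2-x'^2}q+\Big(\lambda_2-\frac1q\Big)x',$$

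with equality for $\sigma=\chi$. This function is strictly convex, and its values at the four corners are $1$, $1$, $1/q$ and $2\lambda_2-1/q$. For large $q$, the unique ground state is therefore $\chi$.

The same holds, with a uniform gap, for $g=P_0m/2$ with $m$ close to $\chi$. Take any sufficiently small closed convex neighborhood of $\chi$ in $[-1,1]^N$. For large $K$, the map $m\mapsto M(P_0m/2)$ sends it into itself, so it contains an equilibrium. Hence $D=1/4$.

*Networks that do not segregate.* Fix $0<\lambda<2/3$. We first rule out segregation in a continuous population, and then approximate that population by a finite transitive one.

Equip $\mathbb R^n$ with the standard Gaussian measure, and let $(\cdot,\cdot)$ be the product of its $L^2$ space. The noise operator is $U_\rho z(w)=\mathbb E\,z(\rho w+\sqrt{1-\rho^2}\,w')$, with $w'$ standard Gaussian. It multiplies the Hermite component $z_j$ of degree $j$ by $\rho^j$. Write $U=U_\lambda$.

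Let $y$ be a random function from $\mathbb R^n$ to $[-1,1]$, with mean $m=\mathbb Ey$. For functions $|z|\le1$, define

$$G(z)=\tfrac12(z,Uz)+\big(h+\tfrac12Um,\,z\big)+K^{-1}\!\int s(z).$$

We claim that, for $0<\eta<1$,

$$\mathbb E\,G(y)\ge\sup G-\eta\quad\Longrightarrow\quad(m^\perp,Um^\perp)\le C\eta^{1/3}, \tag{13}$$

where $C$ depends only on $\lambda$. The proof tests the stability of a maximizer against its own derivatives, an idea of Casten, Holland and Matano [12]. A penalty in the manner of Ekeland [13] handles approximate maximizers.

Fix a realization of $y$, let $\eta_y=\sup G-G(y)$, and take $0<\epsilon<1$. Let $z$ maximize $G(z)-\frac\epsilon2(z-y,U(z-y))$. A maximizer exists because $U$ is compact and the entropy is weakly upper semicontinuous. Comparison with $y$ gives

$$(z-y,U(z-y))\le2\eta_y/\epsilon. \tag{14}$$

The quadratic part of the penalized functional is convex, so $z$ remains a maximizer when that part is linearized at $z$. Consequently,

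$$z=\tanh KX,\qquad X=h+U\big[(1-\epsilon)z+\epsilon y+m/2\big].$$

The function $X$ is smooth and bounded, with bounded gradient. Thus $z$ stays away from $\pm1$, and its second variation in any bounded direction $e$ satisfies

$$(1-\epsilon)(e,Ue)\le\int\frac{e^2}{K(1-z^2)}.$$

Choose $e=\partial_iz=K(1-z^2)\partial_iX$ and sum over $i$. This gives $(1-\epsilon)(\nabla z,U\nabla z)\le(\nabla z,\nabla X)$.

Introduce the form $\mathcal E(u,v)=\sum_jj\lambda^j(u_j,v_j)$. Hermite expansion gives $(\nabla z,U\nabla z)=\mathcal E(z,z)/\lambda$ and $(\nabla z,\nabla Uv)=\mathcal E(z,v)$. Our inequality becomes

$$(1-\epsilon)\Big(\frac1\lambda-1\Big)\mathcal E(z,z)\le\mathcal E\big(z,\epsilon y+m/2\big).$$

Since $j\lambda^{j/2}$ is bounded, $|\mathcal E(u,v)|\le C(u,Uu)^{1/2}\|v\|$. Equation (14) therefore lets us replace $z$ by $y$:

$$\Big(\frac1\lambda-1\Big)\mathcal E(y,y)\le\tfrac12\mathcal E(y,m)+C\Big(\epsilon+\sqrt{\eta_y/\epsilon}\Big).$$

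Taking expectations, with $\epsilon=\eta^{1/3}$, and using Jensen's inequality, we find

$$\Big(\frac1\lambda-\frac32\Big)\mathcal E(m,m)\le C\eta^{1/3}.$$

The coefficient is positive precisely when $\lambda<2/3$. Since $\mathcal E(m,m)\ge(m^\perp,Um^\perp)$, Eq. (13) follows.

The points of Gaussian space are not equivalent to one another, but their *rankings* are. Describe $w\in\mathbb R^n$ by the ranking $\pi\in S_n$ of its coordinates and by the list $w^\uparrow$ of their sorted values. The ranking is uniform and independent of $w^\uparrow$.

Let $T$ be conditional expectation given $\pi$. On functions of $\pi$, the operator $TU_\rho T$ is a symmetric, stochastic, positive semidefinite matrix $Q_\rho$. It is invariant under permutations of the coordinates, which act transitively on rankings. We extend $Q_\rho$ to all of $L^2$ by letting it act on $\pi$ with $w^\uparrow$ fixed. For fixed $0<\rho<1$ and $n\to\infty$, we claim that

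$$TU_\rho-U_\rho T=o(1),\qquad U_\rho\le Q_\rho+o(1), \tag{15}$$

with errors measured in operator norm. This is an invariance principle in the spirit of those for the slice and the multislice [14]. We prove the form needed here.

Fix $d$, and let $\Pi$ project onto polynomials of degree at most $d$. The operator $U_\rho(I-\Pi)$ has norm $\rho^{d+1}$. It suffices to prove Eq. (15) with $U_\rho\Pi$ in place of $U_\rho$, and then let $d$ grow.

Let $\mathcal H$ consist of the functions symmetric in the last $n-d$ coordinates. All our operators commute with $S_n$. On an isotypic component that meets $\mathcal H$ nontrivially, Schur's lemma shows that their norms and order relations are determined by their restrictions to $\mathcal H$. On every other component $\Pi$ vanishes, since its range is spanned by permuted copies of polynomials in $w_1,\dots,w_d$. We may therefore work in $\mathcal H$.

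A unit vector of $\Pi\mathcal H$ has the form $z=\sum_iH_ip_i$, with a bounded number of terms. Here the $H_i$ are orthonormal Hermite polynomials in the first $d$ coordinates. The $p_i$ are symmetric polynomials in the others, of degree at most $d$ and norm at most $1$. Each factor can be approximated in $L^4$.

* The law of large numbers recovers $w_1,\dots,w_d$ from their ranks, in probability. Approximating $H_i$ by bounded continuous functions then gives $\|H_i-TH_i\|_4\to0$.
* Expand $p_i$ in normalized orbit sums of Hermite products. There are boundedly many of these. Extending an orbit from $n-d$ to $n$ variables multiplies its size by $1+o(1)$. Hence $p_i$ is within $o(1)$ in $L^2$ of a fully symmetric polynomial $p_i^*$ of degree at most $d$. Gaussian hypercontractivity, $\|p\|_4\le3^{d/2}\|p\|_2$ for polynomials of such degree [15], gives the same in $L^4$.

Thus $z=\sum_i(TH_i)\,p_i^*+o(1)$ in $L^2$, uniformly in $z$. In each term, the first factor depends only on $\pi$ and the second only on $w^\uparrow$. Applying $T$ and $Q_\rho$ term by term gives

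$$T\Pi=T'\Pi+o(1),\qquad Q_\rho\Pi=U'\Pi+o(1)\quad\text{on }\mathcal H,$$

where $T'$ integrates out the last $n-d$ coordinates and $U'$ applies the noise only to the first $d$.

The operators $T'$, $U'$, $U_\rho$ and $\Pi$ are all diagonal in the Hermite basis. The first relation thus shows that $TU_\rho\Pi$ is self-adjoint up to $o(1)$, which is the commutator estimate. The second relation and its adjoint give

$$Q_\rho=U'\Pi+(I-\Pi)Q_\rho(I-\Pi)+o(1)\ge U_\rho\Pi-o(1).$$

This proves Eq. (15).

Now take the rankings as classes and $B=Q_{\sqrt\lambda}$. By Eq. (15), $B^2=Q_\lambda+o(1)$. Let $q$ grow with $n$ so fast that $P=Q_\lambda A+o(1)$. On mean-zero functions of the ranking, $Q_\lambda\le\lambda$. The test function $Tw_1=w_1+o(1)$ then shows that $\lambda_2\to\lambda$.

Consider any equilibrium $m$ with $K\ge2/3$, and let $y$ be the random vector of Eq. (5). View $Ay$ and $Am$ as functions on $\mathbb R^n$, and define $G$ using $Am$. Concavity of $s$ gives $G(Ay)\ge\Phi_g(y)-o(1)$. Conversely, each slice $z(\cdot,w^\uparrow)$ of a function $|z|\le1$ is a vector constant on classes. Equation (15) gives

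$$G(z)\le\mathbb E_{w^\uparrow}\Phi_g\big(z(\cdot,w^\uparrow)\big)+o(1)\le\max\Phi_g+o(1).$$

The terms involving $K$ and $h$ contribute no error, so both estimates are uniform in the parameters. With Eq. (5), they imply $\mathbb E\,G(Ay)\ge\sup G-o(1)$. Equation (13) now yields $(m^\perp,Pm^\perp)=o(1)$, and Eq. (6) yields $D\to0$.

The first construction works for every $1/2<\lambda<1$, and the second for every $0<\lambda<2/3$. Diagonal sequences supply the endpoints.

**Theorem 3.** *For every $\lambda\in[1/2,2/3]$ there are two sequences of transitive networks with $q\to\infty$ and $\lambda_2\to\lambda$. The first has $D=1/4$, and the second has $D\to0$.*

These thresholds differ from that of the NE. In a pure configuration, the gain from cooperating is $-\mu_k$. On the two-class networks, Eq. (1) therefore makes $\chi$ a strict NE, at a suitable cost, as soon as its eigenvalue exceeds $1/q$. With cooperation risk and large groups, the threshold for the same split is $1/2$.

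## VI. Conclusion

Cooperation risk can distinguish players whom the rules treat identically. Consider all sequences of transitive networks with $q\to\infty$ and $\lambda_2\to\lambda$. By Theorems 1–3, segregation vanishes along every such sequence if and only if $\lambda<1/2$. It persists along every such sequence if and only if $\lambda>2/3$. In between, it depends on more than the second eigenvalue.

Below $1/2$, we have proved exact equality of the risks for $q\ge C\ln N$. For smaller groups we have only the bound $D\le Ce^{-aq}$, and we do not know whether the logarithmic condition is necessary. The thresholds for small fixed groups also remain open.
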